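\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\fun}{\mathcal{F}}
\newcommand{\Sc}{\bar{S}}
\newcommand{\D}{[-d,d]^n}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\xmin}{x^{\star}}
\newcommand{\xtrue}{\widetilde{x}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\mathrm{sign}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Local optimality in concave sparse regression:\\
a projection proof under the relaxed irrepresentable condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concave penalties can identify the significant parameters of a linear model in
situations where Lasso cannot. Cerone, Fosson, Regruto and Salam made this
precise for a minimax concave penalty: under a relaxed irrepresentable
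condition, the minimizer computed on the true support is a local minimum of the
whole functional. The known routes to this result bound the gradient outside
the support, and then need a further argument to control the directions of
negative curvature. In this paper, we give a short proof in which that argument
is unnecessary. We move any competitor onto the support with the pseudoinverse,
as Tropp did for basis pursuit, and we compare the costs by adding three
elementary inequalities. The proof also yields an explicit neighbourhood in
which the minimum is strict.
\end{abstract}

\section{Introduction}\label{sec:in}
A basic question in sparse learning is whether an estimator detects which
parameters of a model are non-zero. For Lasso \cite{tib96}, the answer is
governed by the irrepresentable condition, which limits how well the irrelevant
regressors can be reproduced by the relevant ones, see \cite{zha06}. A concave
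penalty, such as the minimax concave penalty (MCP, \cite{zha10}), is steep at
the origin and flatter at large values. It therefore tolerates more correlation
between the regressors, see, e.g., \cite{lv09,fan11,loh17}.

Cerone, Fosson, Regruto and Salam \cite{cer} quantify this effect for an
estimator of bounded signals, called MCPS$^2$. Their main result,
\cite[Theorem 1]{cer}, states that an explicit vector vanishing outside the true
support is a local minimum of the MCPS$^2$ functional, under an irrepresentable
condition that becomes milder as the smallest non-zero parameter grows.

The obstacle is that, with fewer measurements than unknowns, the functional is
not convex even locally. In \cite{cer}, it is expanded around the candidate, and
the resulting indefinite quadratic form is treated separately inside and outside
a restricted eigenvalue cone. One may instead resort to a general criterion for
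local minima. The closest is due to Lv and Fan \cite[Theorem 1]{lv09}; following
Fan and Li \cite{fan01}, it deletes the entries of a competitor outside the
support, and controls the change by a mean-value and continuity argument.
Another criterion, proved by contradiction, is given by Loh and Wainwright
\cite{loh17}. Short direct verifications appear in the recent works
\cite{shi26,che26}, but they assume that the non-zero parameters lie where the
penalty is constant, which is not the case here.

The goal of this paper is a simpler proof of the theorem of \cite{cer}. Rather
than deleting the irrelevant regressors used by a competitor, we replace them by
their orthogonal projections onto the span of the relevant ones. This device is
Tropp's \cite{tro04}, who used it for noise-free $\ell_1$ minimization. Our
observation is that it also disposes of the non-convexity. The noise-free
residual cannot grow under a projection, and the remaining cost on the support
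is concave, so that its growth is bounded by its tangent.

In Sec.~\ref{sec:ps}, we fix the setting. In Sec.~\ref{sec:bac}, we recall
Tropp's argument. Sec.~\ref{sec:ta} contains the theorem, its proof, which
relies on no outside result, and a comparison with the earlier proofs.
Sec.~\ref{sec:con} concludes.

\section{Problem statement and background}\label{sec:ps}
We keep the notation of \cite{cer}. The data are
\begin{equation}\label{model}
y=A\xtrue+\eta,\qquad A\in\R^{m,n},
\end{equation}
where $\eta$ is a noise and $\xtrue$ has support $S$, of size $k\geq1$, with
complement $\Sc$. A subscript $S$ or $\Sc$ selects entries of a vector or
columns of a matrix. Matrix norms are the induced operator norms.

\begin{assumption}\label{ass:bounded}
$\xtrue\in\D$ for a given $d>0$.
\end{assumption}
\begin{assumption}\label{ass:AS}
The matrix $G:=A_S^\top A_S$ is invertible.
\end{assumption}

We write $A_S^\dagger:=G^{-1}A_S^\top$, so that $A_SA_S^\dagger$ is the
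orthogonal projector onto the range of $A_S$. For $\la>0$, the problem MCPS$^2$
is
\begin{equation}\label{mcps2}
\min_{x\in\D}\fun(x):=\frac12\|y-Ax\|_2^2+\la r(x),\qquad
r(x):=d\|x\|_1-\frac12\|x\|_2^2 .
\end{equation}
The same formula defines $\fun$ on all of $\R^n$. Two properties of $A$ enter
the theorem.

\begin{definition}{\bf Irrepresentable condition (IRR).}
Given $\omega>0$, $(\omega,S)$-IRR means that
$\|A_S^\dagger A_{\Sc}\|_1<1/\omega$.
\end{definition}

\begin{definition}{\bf Restricted eigenvalue condition (RE).}
Given $\alpha,\phi>0$, $(\alpha,\phi,S)$-RE means that
$\|Av\|_2^2\geq\phi\|v\|_2^2$ on the cone
$\cone(\alpha,S):=\{v\in\R^n:\|v_{\Sc}\|_1\leq\alpha\|v_S\|_1\}$.
\end{definition}

\section{Irrepresentable condition for basis pursuit}\label{sec:bac}
We first recall the argument of \cite{tro04}, which is the model for our proof.
With any $x\in\R^n$, associate
\begin{equation}\label{defz}
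z:=A_S^\dagger Ax=x_S+A_S^\dagger A_{\Sc}\,x_{\Sc}\in\R^k .
\end{equation}
Under $(\omega,S)$-IRR, we have
\begin{equation}\label{move}
\|z-x_S\|_1\leq\frac1\omega\|x_{\Sc}\|_1,
\end{equation}
with strict inequality if $x_{\Sc}\neq0$.

Suppose that $\omega=1$, $Ax=A\xtrue$ and $x\neq\xtrue$. Then $z=\xtrue_S$ and
$x_{\Sc}\neq0$, so \eqref{move} gives $\|\xtrue\|_1<\|x\|_1$. Thus, $\ell_1$
minimization recovers $\xtrue$: passing from $x$ to $z$ saves more outside $S$
than it costs on $S$. We now draw up the same balance for MCPS$^2$.

\section{Relaxed irrepresentable condition for MCPS$^2$}\label{sec:ta}

\subsection{Local minimum}
Let $s:=\si(\xtrue_S)$, $\mu:=\frac1d\min_{i\in S}|\xtrue_i|$, and
\[
w:=\la(\xtrue_S-ds)+A_S^\top\eta,\qquad
\beta:=\la d(1-\mu)+\|A_S^\top\eta\|_\infty .
\]
Since $\mu d\leq|\xtrue_i|\leq d$ on $S$, we have $\|w\|_\infty\leq\beta$. For
$G-\la I$ invertible, the candidate minimizer of \cite{cer} is (see also
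Remark~\ref{rem:candidate})
\begin{equation}\label{defmin}
\xmin_S:=\xtrue_S+(G-\la I)^{-1}w,\qquad \xmin_{\Sc}:=0 .
\end{equation}
The following statement has the hypotheses of \cite[Theorem 1]{cer}, and adds an
explicit radius to its conclusion.

\begin{theorem}\label{theo}
Assume that
\begin{equation}\label{signs}
\beta\,\|(G-\la I)^{-1}\|_\infty\leq\mu d,
\end{equation}
and that
\begin{itemize}
\item[C1.] $(\omega,S)$-IRR holds;
\item[C2.] $(\alpha,\phi,S)$-RE holds with $\phi>\la$;
\item[C3.] for some $\varepsilon>0$,
\[
q:=\la d-\|A_{\Sc}^\top\eta\|_\infty
-\frac{\beta}{\omega}\|G(G-\la I)^{-1}\|_\infty
>\la\varepsilon\frac{1+\alpha}{\alpha}.
\]
\end{itemize}
Then $\fun(x)>\fun(\xmin)$ for every $x\in\R^n$ such that
\[
0<\|x-\xmin\|_\infty<\rho:=\frac{2\omega q}{\la(\omega+2)} .
\]
In particular, for $\xmin\in\D$ as in \cite{cer}, $\xmin$ is a strict local
minimum of \eqref{mcps2}. The same holds if C2 and C3 are replaced by
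$G\succ\la I$ and $q>0$.
\end{theorem}

\begin{proof}
C2, applied to vectors supported in $S$, gives $G\succ\la I$, and C3 gives
$q>0$. We use nothing else from these two conditions. By \eqref{model}, after
dropping an additive constant,
\begin{equation}\label{split}
\fun(x)=\frac12\|A(x-\xtrue)\|_2^2+\la r(x)-\eta^\top Ax .
\end{equation}

\emph{On the support.} For $v\in\R^k$, let
\[
p(v):=\la d\,s^\top v-\frac\la2\|v\|_2^2-\eta^\top A_Sv,\qquad
Q(v):=\frac12\|A_S(v-\xtrue_S)\|_2^2+p(v).
\]
Since $\nabla Q(v)=(G-\la I)(v-\xtrue_S)-w$ and $G\succ\la I$, the unique
minimizer of $Q$ is $\xmin_S$. By \eqref{signs},
$\|\xmin_S-\xtrue_S\|_\infty\leq\mu d$, so $s^\top\xmin_S=\|\xmin_S\|_1$. Hence
$\fun(\xmin)=Q(\xmin_S)=\min Q$.

\emph{Moving onto the support.} Let $t:=\|x-\xmin\|_\infty<\rho$, and take $z$
from \eqref{defz}. The vector $A_S(z-\xtrue_S)$ is the orthogonal projection of
$A(x-\xtrue)$ onto the range of $A_S$, so
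\begin{equation}\label{one}
\frac12\|A(x-\xtrue)\|_2^2\geq\frac12\|A_S(z-\xtrue_S)\|_2^2 .
\end{equation}
From $\|x_S\|_1\geq s^\top x_S$ and $\|x_{\Sc}\|_2^2\leq t\|x_{\Sc}\|_1$, we get
\begin{equation}\label{two}
\la r(x)-\eta^\top Ax\geq p(x_S)
+\Big(\la d-\|A_{\Sc}^\top\eta\|_\infty-\frac{\la t}{2}\Big)\|x_{\Sc}\|_1 .
\end{equation}
Finally, $p$ is concave, so $p(x_S)\geq p(z)-\nabla p(x_S)^\top(z-x_S)$. As
$\nabla Q(\xmin_S)=0$,
\[
\nabla p(x_S)=\nabla p(\xmin_S)-\la(x_S-\xmin_S)
=-G(G-\la I)^{-1}w-\la(x_S-\xmin_S),
\]
and \eqref{move} yields
\begin{equation}\label{three}
p(x_S)\geq p(z)
-\frac1\omega\Big(\beta\|G(G-\la I)^{-1}\|_\infty+\la t\Big)\|x_{\Sc}\|_1 .
\end{equation}
Adding \eqref{one}, \eqref{two} and \eqref{three}, and using
$\frac\la2+\frac\la\omega=\frac q\rho$, we obtain
\[
\fun(x)\geq Q(z)+q\Big(1-\frac t\rho\Big)\|x_{\Sc}\|_1\geq\min Q=\fun(\xmin).
\]
Equality forces $x_{\Sc}=0$ and $z=\xmin_S$, that is, $x=\xmin$.
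\end{proof}

The next remarks relate the statement to that of \cite{cer}. They are not needed
in the proof.

\begin{remark}\label{rem:candidate}
In \cite{cer}, \eqref{defmin} is written implicitly, with $\si(\xmin_S)$ in
place of $s$, and a lemma then identifies the two. This gives no other
candidate. Indeed, the implicit formula is the subgradient equation of the
restriction of $\fun$ to vectors supported in $S$, which is strictly convex.
Any solution is therefore the unique minimizer of this restriction. That
minimizer is \eqref{defmin}, because the restriction is at least $Q$ and equals
$\min Q$ at $\xmin$. Moreover, $\xmin\in\D$ is part of the definition of the
candidate in \cite{cer}. The inequality in Theorem~\ref{theo} holds with or
without it.
\end{remark}

\begin{remark}\label{rem:support}
If \eqref{signs} is strict, then $\|\xmin_S-\xtrue_S\|_\infty<\mu d$, so $\xmin$
has the support and the signs of $\xtrue$. With equality, an entry of $\xmin_S$
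may vanish: take $k=1$, $G=1$, $\eta=0$ and $\la=\mu<1$. The proof covers this
case too, since it never requires $x_S$ to keep the signs of $\xmin_S$.
\end{remark}

\begin{remark}
The last sentence of Theorem~\ref{theo} removes the parameters
$\alpha,\phi,\varepsilon$, but does not enlarge the class of admissible
problems. Unit vectors in $\cone(\alpha,S)$ satisfy
$\|v_{\Sc}\|_1\leq\alpha\sqrt k$. By continuity, $G\succ\la I$ thus implies C2
for small $\alpha$, and $q>0$ then implies C3 for small $\varepsilon$.
\end{remark}

\subsection{Noise-free case}
Without noise, we recover the threshold $\omega>1-\mu$ found in \cite{cer}, to
be compared with $\omega\geq1$ for Lasso. We also see that the neighbourhood of
optimality does not collapse as $\la\to0$.

\begin{corollary}\label{cor}
Let $\eta=0$, and let $(\omega,S)$-IRR hold with $\omega>1-\mu$. For all
sufficiently small $\la>0$, $\xmin$ has support $S$ and is the unique minimizer
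of $\fun$ on $\{x:\|x-\xmin\|_\infty<\rho\}$, where
\[
\lim_{\la\to0}\rho=\frac{2d(\omega-1+\mu)}{\omega+2}.
\]
If $\mu=1$, this holds whenever $G\succ\la I$, with $\xmin=\xtrue$ and
$\rho=\frac{2d\omega}{\omega+2}$.
\end{corollary}
\begin{proof}
Here $\beta=\la d(1-\mu)$. As $\la\to0$, eventually $G\succ\la I$, the left side
of \eqref{signs} tends to $0$, and $q/\la\to d-d(1-\mu)/\omega>0$. We apply
Theorem~\ref{theo} and Remark~\ref{rem:support}. If $\mu=1$, then $\beta=0$,
$w=0$ and $q=\la d$.
\end{proof}

For $\mu=1$ and $\omega<1$, this radius exceeds the value $\frac23d\omega$
stated in \cite[Corollary 1]{cer} under $(2,\phi,S)$-RE.

\subsection{Discussion}
The earlier routes have two stages. The first is to check that the residual
satisfies $\|A_{\Sc}^\top(A\xmin-y)\|_\infty<\la d$. The second is to show that
this margin prevails, near $\xmin$, over the quadratic form of $A^\top A-\la I$,
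which is indefinite for $m<n$. The case distinction on the cone in \cite{cer}
and the local optimality criteria in \cite{lv09,loh17} serve this second
purpose.

In our proof, \eqref{three} is the primal counterpart of the first stage, and
uses the same norm bounds as \cite{cer}. The second stage disappears. The
quadratic term $\frac12\|A(x-\xtrue)\|_2^2$ is never expanded in $x_S$ and
$x_{\Sc}$, so there is no cross term to estimate, no case distinction and no
limiting argument. The proof also explains C3. Per unit of $\|x_{\Sc}\|_1$, and
up to terms of order $t$, moving onto the support saves at least
$\la d-\|A_{\Sc}^\top\eta\|_\infty$ and costs at most
$\frac\beta\omega\|G(G-\la I)^{-1}\|_\infty$. The difference is $q$.

The statement of \cite[Theorem 1]{cer} specifies no radius. Its proof provides
one that depends on $\alpha$ and on $\min_{i\in S}|\xmin_i|$, and we do not
claim that $\rho$ is always the larger of the two.

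\section{Conclusions}\label{sec:con}
We have proved the local optimality theorem for MCPS$^2$, with noise and under
its original hypotheses, by comparing each nearby vector with its image under
$A_S^\dagger A$. The comparison rests on two facts: an orthogonal projection
does not increase the Euclidean norm, and a concave function lies below its
tangents. Global optimality, which \cite{cer} treats separately under further
assumptions, is not addressed here.

\end{document}
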